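\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Exact Worst-Case Tracking Errors in Robust Cooperative Formation Control of Fixed-Wing Unmanned Aerial Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case accuracy of an observer-based cooperative controller for close formation flight is determined. Zhang and Liu proved that this controller is input-to-state stable with respect to the disturbance rate on a fixed undirected graph. For each axis of their feedback-linearized model, which has no actuator limits, we find the largest error that one vehicle can suffer in formations of arbitrary size. First, the network may be directed, switching and delayed, and the disturbance rate may grow linearly with the tracking errors. The exact worst-case gain is obtained in closed form, with a necessary and sufficient condition for it to be finite. Second, for fixed networks and bounded disturbance rates, the exact gain is an explicit integral. It is finite if and only if $C_p<K_vC_v$, where $C_p,C_v$ are the coupling gains and $K_v$ is the local velocity gain. On undirected delay-free graphs with at most $n$ nodes, the worst position gain has order $(\log n)^{1/12}$ at equality, and order $n^\alpha$ beyond it, with an explicit $\alpha\in(0,1/2)$. The lower bounds use graphs of unbounded degree. The condition for asymptotic tracking is also corrected.
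\end{abstract}

\section{Introduction}
An unmanned aerial vehicle (UAV) obtains the full benefit of another's wake only while it holds its position to within a small fraction of a wing span \cite{ZL17}. This applies to every member of a formation. The relevant measure of accuracy is therefore the largest error of any one UAV, and it should stay bounded as UAVs are added. A design should also tolerate links that fail or lag, and wake forces that depend on the tracking errors.

Zhang and Liu \cite{ZL} combined virtual leaders, a cooperative proportional-derivative law, and the disturbance estimator of \cite{ZR}. Their main result \cite[Theorem 2]{ZL} gives input-to-state stability and bounded tracking for all positive gains. It assumes a fixed, connected, undirected graph and an a priori bound on the disturbance rate. The proof diagonalizes the Laplacian, so it loses a factor $\sqrt n$ when $n$ UAVs are disturbed. It does not decide whether the error of a single UAV really grows with $n$.

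Several methods give bounds independent of $n$. Scalable input-to-state stability was introduced in \cite{BK}. Contraction conditions were derived for platoons \cite{MRS}, for integral action \cite{SDMF}, and for general delayed networks \cite{XRM,XR}. These are the closest results to ours. They cover nonlinear agents, but their conditions are only sufficient and their gains are only upper bounds. Serial consensus obtains size-independent transients from a factored closed loop \cite{HT1}, and has time-varying extensions \cite{HT2}. A factorization of this kind occurs below when $c=0$. String stability under wake effects is studied for chains of aircraft in \cite{RHCH}. Exact rejection of disturbances with a known rate bound is possible with a different, nonsmooth controller \cite{TSFM}. Among negative results, \cite{BJMP} treats error variance on lattices, and \cite{TBS} treats loss of stability in growing networks. The growth found here occurs even though every undirected delay-free network is stable.

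This paper keeps the controller of \cite{ZL} and replaces its qualitative guarantee by matching upper and lower bounds, for all positive gains. There are three contributions, which to our knowledge are new. 1) For switching, directed and delayed networks with error-dependent disturbance rates, the exact size-independent gain and the exact admissible set of parameters are found (Theorem~\ref{T1}). 2) For fixed networks and bounded rates, the exact size-independent gain is found (Theorem~\ref{T2}). When it is infinite, its order of growth on undirected delay-free graphs is found up to constants (Theorem~\ref{T3}). 3) The necessity claim in \cite[Theorem 3]{ZL} is shown to fail and is replaced by a correct criterion (Theorem~\ref{T4}).

Several classical ideas are used. The sector in Lemma~\ref{L1} is due to Bakry \cite{Ba} and Liskevich and Perelmuter \cite{LP}; see also \cite{CD}. Lemma~\ref{L2} combines it with truncation in the manner of Stampacchia \cite{St}. Lemma~\ref{L3} exploits the dependence of $L^q$ spectra on $q$ under fast volume growth, known from \cite{DST}. The upper bound in Theorem~\ref{T1} is a Halanay-type comparison \cite{Ha}, and (\ref{sub}) is the usual subordination formula.

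Section~\ref{S2} proves the required graph estimates. Sections~\ref{S3}--\ref{S5} describe the problem and the controller. Section~\ref{S6} contains the theorems, Section~\ref{S7} evaluates them for the tuning of \cite{ZL}, and Section~\ref{S8} concludes.

\section{Preliminaries}\label{S2}
A graph on $n$ nodes has weights $A_{ij}\ge0$ and Laplacian $(\Lap u)_i=\sum_jA_{ij}(u_i-u_j)$. It is undirected if $A_{ij}=A_{ji}$. We call it \emph{standard} if it is connected and undirected, with weights in $\{0,1\}$ and no communication delays. This is the class used in \cite{ZL}. The matrix $e^{-\tau\Lap}$, $\tau\geq0$, is the transition matrix of the random walk that jumps from $i$ to $j$ at rate $A_{ij}$.

We write $\norm{\cdot}$ for the maximum norm, $\norm{\cdot}_q$ for the $\ell^q$ norm, and $\langle u,v\rangle=\sum_i u_i\bar v_i$. The induced norms satisfy $\norm{M}\le n^{1/q}\norm{M}_q$. The peak gain $\norm{H}_*$ of a linear system is the supremum of $\norm{y(t)}$ over all times and all inputs of maximum norm at most one, where $y$ is the output from the zero state. It is subadditive and submultiplicative. It is at most the integral of the norm of the impulse response. For stable rational $H$, sinusoidal inputs give $\norm{H}_*\ge\norm{H(\ii\omega)}$.

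For $q>2$, put $\theta_q=\arcsin(1-2/q)$, and let $\Sigma_q$ be the closed sector $|\arg z|\le\theta_q$.

\begin{lemma}\label{L1}
Let the graph be undirected. For each $u\in\mathbb C^n$ there is a finite positive measure $\mu$ on pairs $(\rho,\chi)$, $\rho>0$, such that
\begin{equation}\label{form}
\langle\Lap u,m(|u|)u\rangle=\int\Big[m(\rho)+\tfrac12\rho m'(\rho)(1+e^{2\ii\chi})\Big]d\mu
\end{equation}
for every continuous real $m$ on $[0,\infty)$ that is piecewise $C^1$ on $(0,\infty)$ with $\rho m'$ bounded near zero. Moreover, for $\lambda\notin\Sigma_q$ and $\tau>0$,
\begin{equation}\label{sector}
\norm{(\Lap-\lambda)^{-1}}_q\le\frac1{\operatorname{dist}(\lambda,\Sigma_q)},\qquad
\norm{\Lap e^{-\tau\Lap}}\le\frac{e\sqrt{2+\log n}}{\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Put $F(z)=m(|z|)z$. The left side of (\ref{form}) is $\sum_{i<j}A_{ij}(u_i-u_j)\overline{(F(u_i)-F(u_j))}$. For an edge with $h=u_i-u_j\ne0$, let $z=u_j+th$, $\rho=|z|$ and $\chi=\arg(h/z)$. For all but finitely many $t\in[0,1]$,
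\[
h\,\overline{\tfrac{d}{dt}F(z)}=|h|^2\big[m(\rho)+\rho m'(\rho)e^{\ii\chi}\cos\chi\big].
\]
Thus (\ref{form}) holds with $\mu$ the sum of the images of the measures $A_{ij}|h|^2dt$.

For $m=\rho^{q-2}$ the integrand is $\frac12\rho^{q-2}[q+(q-2)e^{2\ii\chi}]\in\Sigma_q$. Hence
\[
|\langle(\Lap-\lambda)u,|u|^{q-2}u\rangle|\ge\operatorname{dist}(\lambda,\Sigma_q)\norm{u}_q^q,
\]
and H\"older's inequality gives the first bound. Differentiating $\norm{e^{-tz\Lap}u}_q^q$ in $t$ also shows that $\norm{e^{-z\Lap}}_q\le1$ for $|\arg z|\le\pi/2-\theta_q$. Cauchy's estimate on the disc about $\tau$ of radius $\tau\cos\theta_q\ge\tau/\sqrt q$ gives $\norm{\Lap e^{-\tau\Lap}}_q\le\sqrt q/\tau$. Take $q=2+\log n$.
\end{proof}

The first bound in (\ref{sector}) degenerates on the boundary of the sector. The next lemma covers that endpoint.

\begin{lemma}\label{L2}
Let the graph be undirected, let $\theta=|\arg\lambda|\in(0,\pi/2)$, and put $q=2/(1-\sin\theta)$. Then
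\[
\norm{(\Lap-\lambda)^{-1}}\le\frac{2^{q+1}(q-1)}{|\lambda|\sin\theta}\,n^{(1-\sin\theta)/2}.
\]
\end{lemma}
\begin{proof}
By scaling and conjugation, assume $\lambda=e^{\ii\theta}$. Let $(\Lap-\lambda)u=g$ with $\norm g\le1$. Put $S=\sum_i|u_i|^{q-1}$ and $N(y)=\#\{i:|u_i|\ge y\}$. Fix $t\ge1$.

First take $m=\min(\rho,t)^{q-2}$ in (\ref{form}), and apply the real-linear map $z\mapsto\operatorname{Im}(\lambda\bar z)$. This removes the term $\lambda\sum_i m(|u_i|)|u_i|^2$, so the left side is at most $S$. The integrand becomes nonnegative for $\rho<t$, since $q\sin\theta=q-2$. It becomes $t^{q-2}\sin\theta$ for $\rho>t$. Therefore
\[
t^{q-2}\sin\theta\;\mu\{\rho>t\}\le S.
\]
Next take $m=(1-t/\rho)_+$. The integrand vanishes for $\rho<t$ and has modulus at most one for $\rho>t$. Therefore
\[
t^2N(2t)\le\sum_i(|u_i|-1)(|u_i|-t)_+\le|\langle\Lap u,m(|u|)u\rangle|\le\mu\{\rho>t\}.
\]
Together these give $N(y)\le KSy^{-q}$ for $y\ge2$, where $K=2^q/\sin\theta$. With $R=2(q-1)K$,
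\[
S=\int_0^\infty(q-1)y^{q-2}N(y)\,dy\le nR^{q-1}+S/2.
\]
If $\norm u\ge2$, then $N(\norm u)\ge1$ yields $\norm u^q\le KS\le nR^q$. So $\norm u\le Rn^{1/q}$ in every case.
\end{proof}

\begin{lemma}\label{L3}
Let $\theta=|\arg\lambda|\in(0,\pi/2)$. There is $\eta>0$ such that, for every $n$, some standard graph with at most $n$ nodes has $\norm{(\Lap-\lambda)^{-1}}\ge\eta\,n^{(1-\sin\theta)/2}$.
\end{lemma}
\begin{proof}
Assume $\arg\lambda=\theta$. Constants in this proof depend only on $\lambda$. Put
\[
\beta=\tfrac12(1-\sin\theta),\qquad z=\tfrac32(1+\ii e^{\ii\theta}),\qquad D=\frac{2|\lambda|}{9\cos\theta}.
\]
Then $\lambda=Dz(3-z)$ and $\re z=3\beta$. Let $M=\lceil D\rceil$ and $j_k=\lceil Dk\rceil\le Mk$.

Take layers $k=1,\dots,N$ of $m_k=Mk(k+1)$ nodes. To connect layers $k$ and $k+1$, split each into $M(k+1)$ cyclically numbered groups, of sizes $k$ and $k+2$ respectively. Join group $g$ of layer $k$ completely to groups $g+1,\dots,g+j_k$ of layer $k+1$. This gives $E_k=Mk(k+1)(k+2)j_k$ edges, spread evenly over the nodes of each layer. A path through the first layer makes the graph connected.

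Let $u$ equal $u_k$ on layer $k$, where $u_N=1$, $Q_N=0$, and
\[
Q_{k-1}=Q_k-\lambda m_ku_k,\qquad u_{k-1}=u_k+Q_{k-1}/E_{k-1}\qquad(2\le k\le N).
\]
On layer $k\ge2$ we have $m_k\Lap u=Q_k-Q_{k-1}$. Thus $(\Lap-\lambda)u$ is supported on the first layer, and $\norm{(\Lap-\lambda)u}_1=|Q_1-\lambda m_1u_1|$. With $y_k=Q_k/(MDk^3)$, the recursion reads
\[
\begin{bmatrix}u_{k-1}\\y_{k-1}\end{bmatrix}
=\left(I+\frac1k\begin{bmatrix}0&1\\-z(3-z)&3\end{bmatrix}+O(k^{-2})\right)
\begin{bmatrix}u_k\\y_k\end{bmatrix}.
\]
The constant matrix has the distinct eigenvalues $z$ and $3-z$. In its eigenbasis, step $k$ has norm at most $1+3(1-\beta)/k+O(k^{-2})$. Hence $|u_k|+|y_k|=O((N/k)^{3-3\beta})$.

It follows that $\norm{(\Lap-\lambda)u}_1=O(N^{3-3\beta})$. Also $u_{k-1}-u_k=O(1/N)$ for $k\ge N/2$. So $|u_k|\ge1/2$ on a fixed fraction of the last layers, and $\norm u_1$ is at least a constant times $N^3$. By symmetry, $\norm{(\Lap-\lambda)^{-1}}=\norm{(\Lap-\lambda)^{-1}}_1$, which is at least a constant times $N^{3\beta}$. The graph has $MN(N+1)(N+2)/3$ nodes. Take the largest $N$ allowed by $n$, or a single node if $n$ is small.
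\end{proof}

\section{Problem formulation}\label{S3}
Away from zero speed and vertical flight, an input transformation reduces the point-mass UAV model to three double integrators \cite[Section III]{ZL}. As in the stability analysis of \cite{ZL}, all results concern this reduced model. We fix one axis and write
\[
\ddot p_i=u_i+d_i,\qquad x_i=p_i-\hat r_i,\qquad i=1,\dots,n.
\]
Here $d_i$ is the aerodynamic disturbance, $\hat r_i$ is the position of a virtual leader, and $x_i$ is the tracking error. UAV $i$ receives the errors of UAV $j$ with weight $A_{ij}(t)$ and delay $h_{ij}(t)$.

\begin{assumption}\label{A1}
The weights and delays are measurable, with $A_{ij}(t)\ge0$, $\sum_jA_{ij}(t)\le\bar D$ and $0\le h_{ij}(t)\le\bar h$ for some finite $\bar D,\bar h$.
\end{assumption}

Neither symmetry nor connectivity is required. A network is \emph{fixed} if its weights and delays are constant.

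\begin{assumption}\label{A2}
The disturbance is locally absolutely continuous. For constants $\delta,\ell_p,\ell_v\ge0$ and almost every $t$,
\[
\norm{\dot d(t)}\le\delta+\ell_p\sup_{[t-\bar h,t]}\norm{x}+\ell_v\sup_{[t-\bar h,t]}\norm{\dot x}.
\]
\end{assumption}

The rate bound of \cite{ZL} is the case $\ell_p=\ell_v=0$. Assumption~\ref{A2} also admits a wake $d_i=W_i(t,x)$ with $|\partial_tW_i|\le\delta+\ell_p\norm x$ and $\sum_j|\partial W_i/\partial x_j|\le\ell_v$. If all axes use the same gains, coupling between axes is covered by regarding them as $3n$ nodes.

\begin{definition}
A formation starts \emph{from rest} if $x=\dot x=0$ for $t\le0$, $d(0)=0$, and the virtual leaders follow their planned trajectories exactly. For a fixed network, $\Gamma_p$ and $\Gamma_v$ are the peak gains from $\dot d$ to $x$ and to $\dot x$, starting from rest. Their maxima over standard graphs with at most $n$ nodes are $\Gamma_p(n)$ and $\Gamma_v(n)$.
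\end{definition}

On a standard graph, linearity and exponential stability make $\Gamma_p$ and $\Gamma_v$ the least input-to-state gains in the maximum norm. Requiring $d$ to be bounded, as in \cite{ZL}, does not change them, because $d$ can be held constant after any finite time.

\section{Cooperative motion planning}\label{S4}
In \cite{ZL}, a rigid virtual structure supplies planned trajectories $r_i$, and a cooperative filter turns them into $\hat r_i$. Only the mismatch $f=\ddot r-\ddot{\hat r}$ enters the error dynamics.

\begin{assumption}\label{A3}
There are $\bar f\ge0$ and $\kappa_0>0$ with $\norm{f(t)}\le\bar fe^{-\kappa_0t}$.
\end{assumption}

This holds with $\bar f=0$ if the filter starts on the planned trajectories. On a standard graph it holds for every initial state, with $\bar f$ depending on that state and on the graph, because the filter error is exponentially stable \cite[Theorem 1]{ZL}.

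\section{Robust cooperative formation control}\label{S5}
The control law of \cite{ZL} is $u_i=u_{0i}-\hat d_i$. Its parameters $T,K_p,K_v,C_p,C_v$ are positive and are taken common to all UAVs.

\subsection{Uncertainty and disturbance observer}
The estimate is $\hat d_i=T^{-1}\big(\dot p_i(t)-\dot p_i(0)-\int_0^tu_{0i}\big)$. Hence $w=d-\hat d$ satisfies
\begin{equation}\label{obs}
\dot w=-w/T+\dot d,\qquad w(0)=d(0).
\end{equation}

\subsection{Baseline cooperative control}
With delayed neighbour data, the baseline law is
\[
u_{0i}=\ddot r_i-K_px_i-K_v\dot x_i-\sum_jA_{ij}\big[C_p(x_i-x_j(t-h_{ij}))+C_v(\dot x_i-\dot x_j(t-h_{ij}))\big].
\]
Define
\[
a=C_p/C_v,\qquad b=K_v-a,\qquad c=K_p-ab,\qquad\sigma=\dot x+ax.
\]
The closed loop consists of (\ref{obs}) and
\begin{equation}\label{loop}
\dot x_i=-ax_i+\sigma_i,\qquad
\dot\sigma_i=-cx_i-b\sigma_i-C_v\sum_jA_{ij}\big[\sigma_i-\sigma_j(t-h_{ij})\big]+w_i+f_i.
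\end{equation}
For a fixed delay-free network, put $\Lambda=C_v\Lap$ and
\[
P(s)=s^2+K_vs+K_p,\qquad\psi(s)=b+\frac c{s+a},\qquad\phi(s)=s+\psi(s)=\frac{P(s)}{s+a}.
\]
Then $\Gamma_p=\norm H_*$ and $\Gamma_v=\norm{sH}_*$, where
\begin{equation}\label{H}
H(s)=\frac{T}{(Ts+1)(s+a)}\,(\phi(s)+\Lambda)^{-1}.
\end{equation}
With constant delays, the off-diagonal entries of $\Lambda$ are multiplied by $e^{-sh_{ij}}$.

\section{Stability analysis}\label{S6}
We treat time-varying networks first, then fixed networks, and finally asymptotic tracking. Put
\[
\Delta=ab-|c|=\min\{K_p,\;2ab-K_p\},\qquad\ell=\ell_p+2a\ell_v.
\]
Let $X_0$ be the largest of $\bar f$, $\norm{d(0)}$, and the suprema of $\norm x$ and $\norm\sigma$ on $[-\bar h,0]$.

\begin{theorem}\label{T1}
Suppose Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item If $\Delta>T\ell$, there are $M,\kappa>0$ such that, for every $n$ and all $t\geq0$,
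\begin{equation}\label{iss}
\max\Big\{\norm{x(t)},\frac{\norm{\dot x(t)}}{2a}\Big\}\le MX_0e^{-\kappa t}+\frac{T\delta}{\Delta-T\ell}.
\end{equation}
The constant $M$ depends only on the controller and $\ell$. The rate $\kappa$ depends in addition on $\kappa_0$ and, if $\bar h>0$, on $\bar h$ and $\bar D$.
\item Let $\delta>0$. Over all sizes, networks, admissible disturbances and times, starting from rest, the suprema of $\norm x$ and of $\norm{\dot x}/(2a)$ both equal $T\delta/(\Delta-T\ell)$ if $\Delta>T\ell$. Otherwise both are infinite. The same suprema result from delay-free networks that switch finitely often among undirected, possibly disconnected, graphs with weights in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $E=T\delta/(\Delta-T\ell)$, so that $\Delta E=T(\delta+\ell E)$. Note that $b>0$. Choose $a_2\in(T\ell,\Delta)$, and then $a_1\in(0,a)$ with $2\epsilon:=ba_1-|c|-a_2>0$. Choose $\kappa\in(0,\kappa_0]$ so small that
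\begin{equation}\label{kap}
\kappa<a-a_1,\qquad a_1\big[\kappa+C_v\bar D(e^{\kappa\bar h}-1)\big]<\epsilon,\qquad\kappa a_2+\ell e^{\kappa\bar h}<a_2/T.
\end{equation}
Let $M=\max\{1,1/a_1,1/a_2,1/\epsilon\}$, $\rho>MX_0$ and $z(t)=\rho e^{-\kappa t}$. Then $\norm f\le\epsilon z$. We claim that, for all $i$ and $t$,
\begin{equation}\label{box}
|x_i|<E+z,\qquad|\sigma_i|<aE+a_1z,\qquad|w_i|<\Delta E+a_2z.
\end{equation}
The initial data satisfy these bounds. Suppose one of them first fails at $t_1>0$. Until then, $\norm{\dot x}\le2a(E+z)$. Insert (\ref{box}) into (\ref{obs}) and (\ref{loop}). The terms containing $E$ and $\delta$ cancel. As $t\uparrow t_1$, the derivative of the modulus that reaches its bound is almost everywhere at most $o(1)$ plus, respectively,
\[
-(a-a_1)z,\qquad\big[-\epsilon+a_1C_v\bar D(e^{\kappa\bar h}-1)\big]z,\qquad\big[-a_2/T+\ell e^{\kappa\bar h}\big]z.
\]
By (\ref{kap}), this is strictly less than the derivative of the bound. The positive gap is therefore increasing just before $t_1$, so it cannot vanish at $t_1$. This proves (\ref{box}). Letting $\rho\downarrow MX_0$ gives (\ref{iss}).

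\emph{Lower bound.} Consider motions from rest on the switching networks named in part 2, with Assumption~\ref{A2} imposed for $\bar h=0$. Let $\mathcal R\subset\mathbb R^3$ be the closure of the set of all states $(x_i,\sigma_i,w_i)$ reached by any UAV in any such motion. Then $0\in\mathcal R=-\mathcal R$. Any finite list of reachable states can be reached simultaneously: use disjoint formations, and let each wait at rest for a suitable time. Let $E^*,S^*,V^*$ be the suprema of $|x|,|\sigma|,|\sigma-ax|$ on $\mathcal R$. We establish two properties. By continuity, it suffices to check them for reachable states.

(a) \emph{If $(x,\sigma,w)$ and $(x',\sigma',w')$ lie in $\mathcal R$, so does $(x,\sigma',w)$.} Prepare one UAV in the first state and $m$ UAVs in the second. Connect them as a star centred at the first, isolate all others, and set $\dot d=0$. The leaves remain identical. The coupling does not increase $\max\{|\sigma|,|\sigma'|\}$, so Gronwall's inequality bounds these states for unit time, uniformly in $m$. Hence $\dot x,\dot w,\dot\sigma'=O(1)$, while
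\[
\tfrac d{dt}(\sigma-\sigma')=-(m+1)C_v(\sigma-\sigma')+O(1).
\]
Wait for time $m^{-1/2}$ and let $m\to\infty$. This proves (a).

Consequently $\mathcal R$ is the product of a closed set $\mathcal R'$ of pairs $(x,w)$ and a closed set $\mathcal R''$ of values $\sigma$. Both are symmetric, so $V^*=aE^*+S^*$.

(b) \emph{Let $\beta=0$, or let $E^*,V^*$ be finite and $|\beta|<\delta+\ell_pE^*+\ell_vV^*$. Then $\mathcal R$ is invariant under the motion of an isolated UAV with $\dot d_i=\beta$.} For $\beta=0$ this is immediate. Otherwise, prepare two more isolated UAVs, with $|x|$ close to $E^*$ and $|\dot x|$ close to $V^*$. They make $\dot d_i=\beta$ admissible for a positive time that does not depend on the state of UAV $i$. Repeating this step proves (b).

Fix $\sigma_0\in\mathcal R''$ and $\beta$ as in (b). Alternately reset $\sigma$ to $\sigma_0$ by (a) and move for time $h$ by (b). Up to $O(h^2)$ per step, this is Euler's scheme for
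\[
\dot x=-ax+\sigma_0,\qquad\dot w=-w/T+\beta.
\]
Letting $h\to0$ and then $t\to\infty$ gives $(\sigma_0/a,T\beta)\in\mathcal R'$. In particular $aE^*\ge S^*$. The reverse inequality follows from the first equation of (\ref{loop}). Thus $S^*=aE^*$ and $V^*=2aE^*$.

Suppose these numbers are finite. Since $\mathcal R$ is closed, it contains
\[
\big(-E^*\operatorname{sgn}c,\;aE^*,\;T(\delta+\ell E^*)\big).
\]
At this point $\sigma$ is maximal, so (b) requires $\dot\sigma\le0$. By (\ref{loop}), this means $(\Delta-T\ell)E^*\ge T\delta$. Hence finiteness forces $\Delta>T\ell$ and $E^*\ge T\delta/(\Delta-T\ell)$. Together with (\ref{iss}), this proves part 2.
\end{proof}

\begin{remark}\label{R1}
Let $\ell=0$ and $K_p\le ab$, so that the gain in (\ref{iss}) is $T/K_p$. Without delays, a ramp disturbance common to all UAVs produces no coupling term and approaches this gain. The worst position gain is then exactly $T/K_p$ on \emph{every} delay-free network. Cooperation neither raises nor lowers it.
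\end{remark}

We now turn to fixed networks and take $\ell_p=\ell_v=0$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the controller. For large $\re s$,
\begin{equation}\label{sub}
(\phi+\Lambda)^{-1}=\int_0^\infty e^{-\tau s}e^{-\tau\psi(s)}e^{-\tau\Lambda}\,d\tau.
\end{equation}
Without delays, the systems of interest therefore have impulse responses of the form
\begin{equation}\label{ker}
g(t)=\int_0^tk_\tau(t-\tau)\,e^{-\tau\Lambda}\,d\tau,
\end{equation}
where the scalar kernel $k_\tau(u)$ is continuous and does not depend on the graph.

\begin{lemma}\label{L4}
Let $G$ have the impulse response (\ref{ker}). Let $R\ge1$, and let $m$ be an integer with $v:=mC_v\ge1$. There is a standard graph with $\log n\lesssim mR$ on which
\[
\norm G_*\ge\iint_{\tau,u\ge0,\ \tau+u\le R}\Big[k_\tau(u)F(\tau,\tau+u)-6L_F\sqrt{R/v}\,|k_\tau(u)|\Big]du\,d\tau
\]
for every measurable $F(y,t)$ that satisfies $|F|\le1$ and is $L_F$-Lipschitz in $y$.
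\end{lemma}
\begin{proof}
Take a binary tree of depth $N=\lceil4vR\rceil$. Replace each node by $m$ nodes, and each edge by a complete bipartite graph. Start the walk with transition matrix $e^{-\tau\Lambda}$ at depth zero. Its depth $Y_\tau$ increases at rate $2v$ and decreases at rate $v$, except that steps leaving $[0,N]$ are suppressed.

The unrestricted walk $Z_\tau$ has mean $v\tau$ and variance $3v\tau$. Suppression at zero adds $-\min_{s\le\tau}Z_s$, whose mean is at most $\sum_{j\ge1}2^{-j}=1$. Suppression at $N$ before time $R$ requires more than $N$ increasing steps. By Chebyshev's inequality, this has probability at most $1/(2vR)$. Since $|Y_\tau-v\tau|\le N$ for $\tau\le R$,
\[
\mathbb E|Y_\tau-v\tau|\le\sqrt{3vR}+1+N/(2vR)\le6\sqrt{vR}.
\]
At time $R-t$, apply the input $F(j/v,t)$ to every node of depth $j$. The output at depth zero and time $R$ is $\iint k_\tau(u)\,\mathbb EF(Y_\tau/v,\tau+u)\,du\,d\tau$, taken over the stated triangle. The Lipschitz bound completes the proof.
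\end{proof}

\begin{theorem}\label{T2}
Let $k_\tau(u)$ be the inverse Laplace transform of $Te^{-\tau\psi(s)}/[(Ts+1)(s+a)]$. Over all fixed networks of all sizes, including directed, weighted and delayed ones,
\begin{equation}\label{exact}
\sup\Gamma_p=\int_0^\infty\!\!\int_0^\infty|k_\tau(u)|\,du\,d\tau,\qquad
\sup\Gamma_v=\int_0^\infty\!\!\int_0^\infty|\partial_uk_\tau(u)|\,du\,d\tau.
\end{equation}
Standard graphs give the same suprema. Each is finite if and only if $C_p<K_vC_v$.
\end{theorem}
\begin{proof}
Let $D=C_v\bar D$. The entries of $D-\Lambda$ are nonnegative multiples of delays, and the coefficients in each row sum to $D$. Hence $e^{-\tau\Lambda}=e^{-\tau D}e^{\tau(D-\Lambda)}$ has peak gain at most one. Equations (\ref{H}) and (\ref{sub}) give both upper bounds, since $k_\tau(0)=0$.

For the lower bounds, fix $R$ and a Lipschitz $F$, and let $m\to\infty$ in Lemma~\ref{L4}. Next let $F(\tau,\tau+u)$ tend almost everywhere to the sign of the relevant kernel. Finally let $R\to\infty$.

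Suppose $C_p<K_vC_v$, that is, $b>0$. Then
\[
\re\psi(\ii\omega)=\frac{aK_p+b\omega^2}{a^2+\omega^2}\ge\min\{b,K_p/a\}>0.
\]
So $\re\psi\ge\kappa$ on the line $\re s=-\kappa$, for some positive $\kappa<\min\{a,1/T\}$. By Plancherel's theorem on that line, $e^{\kappa u}k_\tau$ and $e^{\kappa u}\partial_uk_\tau$ have $L^2$ norms $\lesssim e^{-\kappa\tau}$. The Cauchy--Schwarz inequality makes both integrals finite. Divergence for $b\le0$ follows from parts 2 and 3 of the next theorem.
\end{proof}

\begin{theorem}\label{T3}
For $n\ge3$, the worst gains over standard graphs have the following orders.
\begin{enumerate}
\item If $C_p<K_vC_v$, then $\Gamma_p(n)\asymp\Gamma_v(n)\asymp1$.
\item If $C_p=K_vC_v$, then $\Gamma_p(n)\asymp(\log n)^{1/12}$ and $\Gamma_v(n)\asymp(\log n)^{1/4}$.
\item If $C_p>K_vC_v$, then $\Gamma_p(n)\asymp\Gamma_v(n)\asymp n^\alpha$. Here $\alpha=(1-\sin\theta_*)/2$, and $\theta_*\in(0,\pi/2)$ is given by
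\begin{equation}\label{angle}
\tan\theta_*=\min_{\omega>\omega_0}\frac{\omega(\omega^2+aK_v-K_p)}{|b|\omega^2-aK_p},\qquad\omega_0=\sqrt{aK_p/|b|}.
\end{equation}
\end{enumerate}
The upper bounds hold for all weighted undirected delay-free graphs.
\end{theorem}
\begin{proof}
A single UAV has positive gains, so lower bounds are needed only for large $n$. Part 1 follows from the finiteness proved above.

\emph{Part 2, reduction.} Here $b=0$ and $c=K_p$. Put $G_\nu=(s+a)^{-\nu-1}(\phi+\Lambda)^{-1}$. The scalar filter $T(s+a)/(Ts+1)$ and its inverse have finite peak gains. Thus
\[
\Gamma_p\asymp\norm{G_1}_*,\qquad\Gamma_v\asymp\norm{G_0-aG_1}_*.
\]
It suffices to show, for $\nu=0,1$, that the largest $\norm{G_\nu}_*$ has order $(\log n)^{\gamma_\nu/3}$, where $\gamma_\nu=3/4-\nu/2$.

The inverse transform of $(s+a)^{-\nu-1}e^{-c\tau/(s+a)}$ is
\[
k^\nu_\tau(u)=e^{-au}\Big(\frac u{c\tau}\Big)^{\nu/2}J_\nu(2\sqrt{c\tau u}),
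\]
where $J_\nu$ is the Bessel function \cite[29.3.80]{AS}. It is bounded near zero, and by \cite[9.2.1]{AS},
\begin{equation}\label{bessel}
J_\nu(y)=\sqrt{2/(\pi y)}\,\big[\cos(y-\nu\pi/2-\pi/4)+O(1/y)\big]\qquad(y\to\infty).
\end{equation}
Consequently $\int_0^\infty|k^\nu_\tau|\,du\lesssim\tau^{\gamma_\nu-1}$ for $\nu=0,1,2$ and all $\tau>0$.

\emph{Part 2, upper bound.} Write $U(\tau)=e^{-\tau\Lambda}$, and integrate the tail of (\ref{sub}) by parts:
\[
(\phi+\Lambda)^{-1}=\int_0^Re^{-\tau\phi}U\,d\tau+\frac{(s+a)^2}{P(s)}\,\frac1{s+a}\Big[e^{-R\phi}U(R)+\int_R^\infty e^{-\tau\phi}U'\,d\tau\Big].
\]
The filter $(s+a)^2/P$ has finite peak gain, and the factor $1/(s+a)$ raises $\nu$ by one. By (\ref{sector}), $\norm{U'(\tau)}\lesssim\sqrt{\log n}/\tau$. Hence
\[
\norm{G_\nu}_*\lesssim R^{\gamma_\nu}+\sqrt{\log n}\,R^{\gamma_\nu-3/2}.
\]
Take $R=(\log n)^{1/3}$.

\emph{Part 2, lower bound.} Fix a nonzero Lipschitz function $\chi$ with values in $[0,1]$ and support in $[1,2]$. For large $R$, put
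\[
F(y,t)=\chi(t-y)\cos\big(2\sqrt{cy(t-y)}-\nu\pi/2-\pi/4\big)
\]
when $R/2\le t\le R$ and $1\le t-y\le2$, and put $F=0$ otherwise. Then $L_F\lesssim\sqrt R$. On this region, (\ref{bessel}) gives
\[
k^\nu_\tau(u)F(\tau,\tau+u)=\tau^{\gamma_\nu-1}B_\nu(u)\chi(u)\big[\cos^2(2\sqrt{c\tau u}-\nu\pi/2-\pi/4)+O(R^{-1/2})\big],
\]
with $B_\nu$ continuous and positive on $[1,2]$. By the Riemann--Lebesgue lemma, the integral of the squared cosine against $B_\nu\chi\,du$ tends to $\frac12\int B_\nu\chi>0$. The first term in Lemma~\ref{L4} is therefore $\gtrsim R^{\gamma_\nu}$. The second is $\lesssim R^{\gamma_\nu+1}/\sqrt m$. Choose $m=\lceil KR^2\rceil$ with a large constant $K$. Then $\norm{G_\nu}_*\gtrsim R^{\gamma_\nu}$ on a graph with $e^{O(R^3)}$ nodes. Take $R$ to be a small multiple of $(\log n)^{1/3}$.

\emph{Part 3, the angle.} Here $b<0$. Put $\vartheta(s)=|\arg(-\phi(s))|\in[0,\pi]$. We have
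\[
\phi(\ii\omega)=\frac{aK_p+b\omega^2+\ii\omega(\omega^2+aK_v-K_p)}{a^2+\omega^2}.
\]
Thus $\vartheta(\ii\omega)\ge\pi/2$ for $|\omega|\le\omega_0$. Since $|b|<a$, the number $B=\omega_0^2+aK_v-K_p$ is positive. For $\omega>\omega_0$, the quotient in (\ref{angle}) equals
\[
\tan\vartheta(\ii\omega)=\frac1{|b|}\Big[\omega+\frac{B/2}{\omega-\omega_0}+\frac{B/2}{\omega+\omega_0}\Big].
\]
This function is positive, has a positive second derivative, and diverges at both ends. It has a unique nondegenerate minimum, at a point $\omega_*$.

\emph{Part 3, lower bound.} Apply Lemma~\ref{L3} with $\lambda=-\phi(\ii\omega_*)/C_v$, and evaluate $H$ and $sH$ at $s=\ii\omega_*$.

\emph{Part 3, upper bound.} By (\ref{H}), it suffices to prove $\norm{(\phi+\Lambda)^{-1}}_*\lesssim n^\alpha$. Since $\norm{(s+a+\Lambda)^{-1}}_*\le1/a$, we may instead bound
\[
S(s)=(\phi+\Lambda)^{-1}-(s+a+\Lambda)^{-1}=(a-\psi)(s+a+\Lambda)^{-1}(\phi+\Lambda)^{-1}.
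\]
Write $s=\xi+\ii\omega$, and work in a strip $|\xi|\le\xi_0$. The small constant $\xi_0$ depends only on the controller. In this strip $\psi$ is bounded, $|\phi|\asymp|s+a|\asymp1+|\omega|$, and $\vartheta\to\pi/2$ uniformly as $|\omega|\to\infty$.

Near $\ii\omega_*$, the function $\beta=(1-\sin\vartheta)/2$ is smooth. Its restriction to the imaginary axis has the nondegenerate maximum $\alpha$. Taylor's formula and Young's inequality give constants $\tau_0\in\mathbb R$ and $K,\eta,\epsilon>0$ with
\begin{equation}\label{taylor}
0<\beta(s)\le\alpha-\tau_0\xi+K\xi^2-\eta(|\omega|-\omega_*)^2\qquad\text{if }\big||\omega|-\omega_*\big|\le\epsilon.
\end{equation}
On these two rectangles, Lemma~\ref{L2} gives $\norm{S(s)}\lesssim n^{\beta(s)}$.

After decreasing $\xi_0$, we have $\vartheta\ge\theta'$ on the rest of the strip, for some $\theta'\in(\theta_*,\pi/2)$. Choose $q$ with $\theta_*<\theta_q<\theta'$, so that $1/q<\alpha$. Applying (\ref{sector}) to both factors of $S$ gives
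\begin{equation}\label{away}
\norm{S(s)}\le n^{1/q}\norm{S(s)}_q\lesssim n^{1/q}/(1+\omega^2)
\end{equation}
there. In particular $S$ has no pole in the strip. It has none in the right half-plane either, because $P(s)+\lambda(s+a)$ is Hurwitz for $\lambda\ge0$.

Put $N=\max\{\log n,\xi_0^{-2}\}$ and $\xi=\pm N^{-1/2}$. Integrating the Gaussian bound from (\ref{taylor}), and using (\ref{away}), we obtain
\[
\int_{\mathbb R}\norm{S(\xi+\ii\omega)}\,d\omega\lesssim N^{-1/2}e^{N(\alpha-\tau_0\xi)}+e^{N/q}\lesssim N^{-1/2}e^{N(\alpha-\tau_0\xi)}.
\]
For each $t>0$, invert the Laplace transform on the line for which $\xi(t-\tau_0N)\le0$. The impulse response of $S$ at time $t$ then has norm
\[
\lesssim e^{\alpha N}N^{-1/2}\exp\big(-|t-\tau_0N|/\sqrt N\big).
\]
Integration over $t$ gives $\norm S_*\lesssim e^{\alpha N}\lesssim n^\alpha$.
\end{proof}

Finally, \cite[Theorem 3]{ZL} states that tracking is asymptotic if and only if $\dot d\to0$. That condition is sufficient, but the exact condition is weaker.

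\begin{theorem}\label{T4}
On a standard graph, let Assumptions \ref{A2} and \ref{A3} hold with $\ell_p=\ell_v=0$. Then $x(t)\to0$ and $\dot x(t)\to0$ if and only if $d(t+h)-d(t)\to0$ for every $h>0$.
\end{theorem}
\begin{proof}
\emph{Necessity:} Integrating (\ref{loop}) over $[t,t+h]$ gives $\int_t^{t+h}w\to0$ for every $h>0$. By (\ref{obs}), $w$ is bounded and Lipschitz, so $w\to0$. Integrating (\ref{obs}) over the same interval gives $d(t+h)-d(t)\to0$.

\emph{Sufficiency:} The solution of (\ref{obs}) is
\[
w(t)=e^{-t/T}d(t)+\frac1T\int_0^te^{-h/T}\big[d(t)-d(t-h)\big]dh.
\]
The first term tends to zero, and the integrand is dominated by $\delta he^{-h/T}$. Hence $w\to0$. The system (\ref{loop}) is exponentially stable on a standard graph, so $x,\sigma\to0$.
\end{proof}

For example, $d_i(t)=\sin(t^2)/(1+t)$ is bounded and has a bounded rate. It gives asymptotic tracking, although $\dot d_i\not\to0$.

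\section{Numerical examples}\label{S7}
The values below are evaluations of the formulas above. The tuning in \cite{ZL} has $T=0.2$, $C_p=0.15$ and $C_v=0.55$. Its pairs $(K_p,K_v)$ on the three axes are $(0.25,1.5)$, $(0.4,1.75)$ and $(0.3,1.75)$. The corresponding values of $ab$ are about $0.335$, $0.403$ and $0.403$, so $K_p<ab$ on every axis. For $\ell=0$, Remark~\ref{R1} gives the exact position gains $4/5$, $1/2$ and $2/3$ on every delay-free network of any size. By Theorem~\ref{T1}, delays cannot increase them.

Table~\ref{tab} shows the effect of changing only $C_v$ on the lateral axis. All five tunings satisfy the hypotheses of \cite[Theorem 2]{ZL}. Too little velocity coupling makes the error grow with $n$ even on fixed undirected graphs. Too much destroys the uniform bound under switching.

\begin{table}[h]
\centering
\caption{Worst position gain for $K_p=0.4$, $K_v=1.75$, $C_p=0.15$, $T=0.2$, $\ell=0$}\label{tab}
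\begin{tabular}{ccc}
\toprule
$C_v$ & Switching networks, all sizes & Standard graphs, at most $n$ nodes\\
\midrule
$0.01$ & $\infty$ & $\asymp n^\alpha$, $\alpha\approx0.192$\\
$3/35$ & $\infty$ & $\asymp(\log n)^{1/12}$\\
$0.55$ & $0.5$ & $0.5$\\
$1$ & $2.5$ & $\asymp1$\\
$1.5$ & $\infty$ & $\asymp1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{S8}
The worst error of a single UAV under the controller of \cite{ZL} was determined for the reduced model. With switching, delays and error-dependent disturbance rates, a size-independent bound exists exactly when $\Delta>T\ell$, and the best position gain is $T/(\Delta-T\ell)$. With fixed networks and bounded rates, the condition relaxes to $C_p<K_vC_v$, and the best gains are given by (\ref{exact}). The exact orders of growth on standard graphs were found for all remaining tunings. The lower bounds use large degrees and the whole admissible class of disturbances. Sharp constants under a prescribed degree bound or a particular wake model, and the effect of actuator limits, are not settled here.

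\begin{thebibliography}{99}
\bibitem{ZL17} Q. Zhang and H. H. T. Liu, ``Aerodynamics modeling and analysis of close formation flight,'' \emph{J. Aircraft}, vol. 54, 2017.
\bibitem{ZL} Q. Zhang and H. H. T. Liu, ``Robust cooperative formation control of fixed-wing unmanned aerial vehicles,'' arXiv:1905.01028, 2019.
\bibitem{ZR} Q.-C. Zhong and D. Rees, ``Control of uncertain LTI systems based on an uncertainty and disturbance estimator,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 126, 2004.
\bibitem{BK} B. Besselink and S. Knorn, ``Scalable input-to-state stability for performance analysis of large-scale networks,'' \emph{IEEE Control Syst. Lett.}, vol. 2, 2018.
\bibitem{MRS} J. Monteil, G. Russo, and R. Shorten, ``On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{SDMF} G. F. Silva, A. Donaire, A. McFadyen, and J. J. Ford, ``String stable integral control design for vehicle platoons with disturbances,'' \emph{Automatica}, vol. 127, 2021.
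\bibitem{XRM} S. Xie, G. Russo, and R. H. Middleton, ``Scalability in nonlinear network systems affected by delays and disturbances,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 8, 2021.
\bibitem{XR} S. Xie and G. Russo, ``On the design of scalable networks rejecting first order disturbances,'' arXiv:2202.07638, 2022.
\bibitem{HT1} J. Hansson and E. Tegling, ``Closed-loop design for scalable performance of vehicular formations,'' arXiv preprint, 2024.
\bibitem{HT2} J. Hansson and E. Tegling, ``Compositional design for time-varying and nonlinear coordination,'' arXiv:2504.07226, 2025.
\bibitem{RHCH} J. R. Riehl, E. A. L. Hufstedler, P. Chatelain, and J. M. Hendrickx, ``String stability of energy-saving aircraft formations,'' arXiv:2103.14954, 2021.
\bibitem{TSFM} V. Torres-Gonz\'alez, T. Sanchez, L. M. Fridman, and J. A. Moreno, ``Design of continuous twisting algorithm,'' \emph{Automatica}, vol. 80, 2017.
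\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{TBS} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.
\bibitem{Ba} D. Bakry, ``Sur l'interpolation complexe des semigroupes de diffusion,'' in \emph{S\'eminaire de Probabilit\'es XXIII}, Lecture Notes in Math., vol. 1372, 1989, pp. 1--20.
\bibitem{LP} V. A. Liskevich and M. A. Perelmuter, ``Analyticity of sub-Markovian semigroups,'' \emph{Proc. Amer. Math. Soc.}, vol. 123, pp. 1097--1104, 1995.
\bibitem{CD} A. Carbonaro and O. Dragi\v{c}evi\'c, ``Functional calculus for generators of symmetric contraction semigroups,'' \emph{Duke Math. J.}, vol. 166, pp. 937--974, 2017.
\bibitem{St} G. Stampacchia, ``Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus,'' \emph{Ann. Inst. Fourier}, vol. 15, 1965.
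\bibitem{DST} E. B. Davies, B. Simon, and M. Taylor, ``$L^p$ spectral theory of Kleinian groups,'' \emph{J. Funct. Anal.}, vol. 78, 1988.
\bibitem{Ha} A. Halanay, \emph{Differential Equations: Stability, Oscillations, Time Lags}. Academic Press, 1966.
\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.
\end{thebibliography}
\end{document}
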